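\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wad}{\mathcal{W}_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\nabla_{\tau}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Robin boundary identification by one positive measurement: uniqueness among convex shapes, invisible concavities, and sharp local thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks when an interior Robin boundary with known constant coefficient $\alpha>0$ is determined by one Cauchy pair of a harmonic function, in any dimension $d\geqslant2$.
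Firstly, it proves that one non-negative, non-zero input determines the inclusion among all $C^2$ inclusions with exterior balls of radius $C_d/\alpha$, and in particular among convex ones.
Secondly, for every smooth body, every $\alpha$, and every smooth non-zero input, it constructs a $C^\infty$ inclusion that can be deformed continuously without changing the data.
The deformations form an infinite-dimensional family if $d\geqslant3$, and deformations of any prescribed finite smoothness exist for all sufficiently close smooth inclusions.
Lastly, it finds two thresholds for local uniqueness.
Near a smooth connected boundary, uniqueness holds for all bodies and non-negative inputs if the sum $H$ of the principal curvatures exceeds $-\alpha$ everywhere, and it fails for some body and positive input if $H<-\alpha$ somewhere.
Under a sign condition, satisfied by concentric balls with constant input, it holds in a $C^{1,\beta}$-neighborhood exactly when $\beta>1/2$.
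\end{abstract}

\section{Introduction}

We consider the recovery of an inclusion $\omega$, hidden in a conducting body $D\subset\R^d$, $d\geqslant2$, from one electrostatic measurement.
Write $\Sigma=\partial D$, $\Gamma=\partial\omega$, and $\Omega=D\setminus\overline\omega$.
A voltage $f$ applied on $\Sigma$ generates a potential $u$ satisfying
\begin{equation}\label{eq:state}
-\Delta u=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\Sigma,\qquad \partial_\nu u+\alpha u=0\quad\text{on }\Gamma,
\end{equation}
where $\nu$ is the outward unit normal to $\Omega$ and $\alpha>0$ is a constant.

\begin{problem}\label{prob}
Knowing $\alpha$ and a single Cauchy pair $(f,g)$, where $g=\partial_\nu u|_\Sigma$, find $\omega$.
\end{problem}

This is a standard model in corrosion detection \cite{Ing97}.
With a Dirichlet or Neumann condition on $\Gamma$, one non-trivial pair determines the boundary.
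For the Robin condition, Cakoni and Kress \cite{CK07} showed that one pair may fit infinitely many domains; there, the unknown boundary is an arc attached to the accessible one.
For inclusions, uniqueness can fail when $f$ changes sign (see Remark \ref{rem:sign}).
Bacchelli \cite{Bac09} and Pagani and Pierotti \cite{PP09} proved that two independent pairs, one of them positive, determine both $\Gamma$ and $\alpha$, and Sincich \cite{Sin10} proved stability.

For one pair, the positive results are local.
Inglese and Mariani \cite{IM04} treated thin plates.
Cabib, Fasino, and Sincich \cite{CFS11} studied the injectivity of the linearized planar problem under a curvature condition which, in the notation below, reads $H>-\alpha$; see also \cite[Sec. 2]{CPS13}.
In acoustic scattering, Diao, Liu, and Tao \cite{DLT26} recently constructed pairs and one-parameter families of smooth impedance obstacles with the same far-field pattern.
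Like us, they read the boundary condition as a differential equation for the surface.
Their impedance, however, is a variable function built to fit the surfaces, a freedom that Problem \ref{prob} does not allow.
For a positive input and a known constant $\alpha$, we are aware of neither a global uniqueness theorem for smooth inclusions of general shape nor a smooth counterexample.

Our motivation comes from the work of Afraites and Rabago \cite{AR24}.
In their experiments, a single measurement, even with $f=1$, misses the concave parts of $\Gamma$, while several measurements recover them much better; see also \cite{ECAR26}.
They relate the difficulty to the compactness of the shape Hessian.
But the Hessian is compact for convex shapes too.
It is thus natural to ask whether concavities are merely hard to compute, or whether the information can be absent from the data.

We show that it can be absent, and that concavities at the length scale $1/\alpha$ are responsible.
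The results are the following.
\begin{itemize}
\item[(i)] One positive input determines $\omega$ among all inclusions with exterior balls of radius $C_d/\alpha$, where $C_d$ depends only on $d$ (Theorem \ref{thm:unique}).
\item[(ii)] For every $D$, $\alpha$, and $f$, there is a continuum of $C^\infty$ inclusions with the same Cauchy pair. It is infinite-dimensional if $d\geqslant3$. Among $C^k$ inclusions, $k<\infty$, non-uniqueness persists under small perturbations of the shape, so uniqueness is not even generic (Theorem \ref{thm:flex}).
\item[(iii)] The curvature threshold for local uniqueness, taken over all bodies and positive inputs, is $H=-\alpha$ (Theorem \ref{thm:curv}). For a fixed positive input, and under a sign condition on the reference shape, the regularity threshold is $C^{1,1/2}$ (Theorem \ref{thm:reg}).
\end{itemize}
By (ii), the second measurement in \cite{Bac09,PP09} is needed even if $\alpha$ is a known constant, all boundaries are smooth, and the first input is chosen at will.

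Let us fix the setting.
A \emph{body} is a bounded domain with connected smooth boundary, where smooth means $C^\infty$.
An \emph{input} is a function $f\in C^\infty(\Sigma)$, $f\not\equiv0$, and it is called \emph{positive} if $f\geqslant0$.
The admissible inclusions are
\[
\Wad=\{\omega\Subset D\mid \omega\text{ is non-empty, open, of class }C^2,\text{ and }D\setminus\overline\omega\text{ is connected}\}.
\]
On $\Gamma$ we put $n=-\nu$, so the Robin condition becomes $\partial_nu=\alpha u$.
The subscript $\tau$ marks tangential operators, and $H=\dv_\tau n$ is the sum of the principal curvatures; $H\geqslant0$ for convex $\omega$.
For smooth $\omega$ and small $h$, let $\omega_h$ be the inclusion bounded by $\Gamma_h=\{x+h(x)n(x)\mid x\in\Gamma\}$.
A $C^{k,\beta}$-neighborhood of $\omega$ consists of the admissible $\omega_h$ with $\|h\|_{C^{k,\beta}}$ small.
Objects attached to an inclusion $\omega_i$ carry the same index.

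\begin{remark}
We use two standard facts about \eqref{eq:state}.
\begin{description}
\item[(F1)] We have $u\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$ for $d<p<\infty$ \cite[Sec. 2.4]{Gri85}, and $u$ is smooth up to the boundary if $\omega$ is smooth. For a positive input, $u>0$ on $\Omega\cup\Gamma$ by the maximum principle and Hopf's lemma.
\item[(F2)] Let $\omega_0$ be smooth, $k\geqslant1$, and $0<\beta<1$. Uniformly in a $C^{k,\beta}$-neighborhood of $\omega_0$, harmonic functions $r$ vanishing on $\Sigma$ satisfy
\[
\|r\|_{C^{k,\beta}(\overline\Omega)}\leqslant C\|\partial_nr-\alpha r\|_{C^{k-1,\beta}(\Gamma)}.
\]
Moreover, $u$, pulled back to $\Omega_0$, depends continuously on $h$ in the $C^{k,\beta}$ norms. The same continuity holds with a Dirichlet condition on $\Gamma$.
\end{description}
Fact (F2) follows from Schauder theory on $\Omega_0$, in divergence form when $k=1$ \cite{GT01,Lie13}, and a Neumann series.
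\end{remark}

Section \ref{sec:unique} proves global uniqueness.
Section \ref{sec:flex} constructs the invisible deformations.
Section \ref{sec:sharp} treats the two thresholds, the kernel of the shape Hessian, and an analytic example.
Section \ref{sec:conclusion} contains closing remarks.

\section{Global uniqueness}\label{sec:unique}

\subsection{Statement of the result}

We say that $\omega$ has \emph{exterior radius} $R$ if, for every $x\in\Gamma$, the open ball $B(x+Rn(x),R)$ does not meet $\omega$.
These balls need not lie in $D$, and a convex inclusion has every exterior radius.
The signed distance $\rho$ to $\Gamma$, positive outside $\omega$, is then $C^2$ near the set $\{0\leqslant\rho<R\}$.
On this set, with $\kappa_i\geqslant-1/R$ the principal curvatures at the nearest point of $\Gamma$,
\begin{equation}\label{eq:rho}
\Delta\rho=\sum_{i=1}^{d-1}\frac{\kappa_i}{1+\rho\kappa_i}\geqslant-\frac{d-1}{R-\rho}.
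\end{equation}

\begin{theorem}\label{thm:unique}
There is a constant $C_d$, depending only on $d$, with the following property.
Let $f$ be a positive input, and let $\omega_1,\omega_2\in\Wad$ satisfy $\partial_\nu u_1=\partial_\nu u_2$ on a non-empty open subset of $\Sigma$.
If $\omega_1$ has exterior radius $C_d/\alpha$, then $\omega_2\subset\omega_1$.
Hence $\omega_1=\omega_2$ if both have this exterior radius, and in particular if both are convex.
\end{theorem}

To compare two inclusions with the same data, let $E$ be the component of $\Omega_1\cap\Omega_2$ adjacent to $\Sigma$.
By unique continuation, $u_1=u_2$ in $E$.
As in Schiffer's classical argument and in \cite{Bac09}, we study the gap
\[
G=\Omega_1\setminus\overline E\Subset D,\qquad\text{and we put}\quad S=\partial G\setminus\Gamma_1.
\]
If $G$ is empty, then $\Omega_1\subset\overline\Omega_2$, and so $\omega_2\subset\omega_1$.
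In the rest of the section, $f$ is positive, the data agree as in the theorem, and $\rho$ is the signed distance to $\Gamma_1$.
The proof rests on the following criterion.

\begin{proposition}\label{prop:criterion}
If $\rho$ is $C^2$ near $\overline G$ and $\Delta\rho>-\alpha$ in $G$, then $G$ is empty.
\end{proposition}

\subsection{An inequality on the gap}

The set $G$ may be irregular, so we use the theory of sets of finite perimeter \cite[Ch. 5]{EG15}.
We write $\partial^*G$ for the reduced boundary and $S_1=\partial^*G\cap\Gamma_1$.

\begin{lemma}\label{lem:gap}
The set $G$ has finite perimeter.
It coincides with $\omega_2$ near each point of $S$, and $\partial_{n_2}u_1=\alpha u_1$ on $S$.
For every Lipschitz function $v$,
\begin{equation}\label{eq:picone}
\alpha\int_Sv^2\,ds-\alpha\int_{S_1}v^2\,ds\leqslant\int_G|\nabla v|^2\,dx.
\end{equation}
\end{lemma}

\begin{proof}
A point $x\in S$ lies in $\Omega_1\cap\partial E$, and hence on $\Gamma_2$.
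Take a neighborhood $N\subset\Omega_1$ of $x$ with $N\cap\Omega_2$ connected.
This connected set meets $E$, so it is contained in $E$.
Therefore $G\cap N=\omega_2\cap N$, and $u_1$ inherits the Robin condition of $u_2$ at $x$.

It follows that $\partial G\subset\Gamma_1\cup\Gamma_2$ has finite area, so $G$ has finite perimeter.
Its outer normal is $n_2$ on $S$.
It is $-n_1$ on $S_1$, because $G\subset\Omega_1$.

By (F1), $\log u_1$ extends to a $W^{2,p}$ function near $\overline G$.
The field $v^2\nabla\log u_1$ is then continuous and of class $W^{1,p}$, so the Gauss--Green formula applies to it by mollification.
Its flux through $\partial^*G$ is the left side of \eqref{eq:picone}.
In $G$, Picone's identity gives
\[
\dv(v^2\nabla\log u_1)=|\nabla v|^2-|\nabla v-v\nabla\log u_1|^2\leqslant|\nabla v|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
We take $v=e^{\alpha\rho}$, a type of test function familiar from Robin eigenvalue problems with negative parameter (cf. \cite{GS07}).
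Since $|\nabla\rho|=1$, and $\nabla\rho=n_1$ on $\Gamma_1$, the Gauss--Green formula and \eqref{eq:picone} give
\[
\int_G(2\alpha+\Delta\rho)v^2\,dx=\int_G\dv(v^2\nabla\rho)\,dx\leqslant\int_Sv^2\,ds-\int_{S_1}v^2\,ds\leqslant\alpha\int_Gv^2\,dx.
\]
Thus $\int_G(\alpha+\Delta\rho)v^2\,dx\leqslant0$, and the open set $G$ is empty.
\end{proof}

\subsection{Localization of the gap}

It remains to confine $G$ to a layer of thickness $O(1/\alpha)$ around $\omega_1$.
We do so by a De Giorgi iteration.

\begin{lemma}\label{lem:clear}
There is a constant $K_d>0$ such that the following holds with $\ell=K_d/\alpha$.
If $\rho(y)\geqslant2\ell$ and $|G\cap B(y,\ell)|\leqslant\frac12|B(y,\ell)|$, then $G\cap B(y,\ell)$ is empty.
\end{lemma}

\begin{proof}
After scaling, $\ell=1$ and $\alpha=K_d$.
Put $B_r=B(y,r)$ and $V(r)=|G\cap B_r|$, and let $1\leqslant r<r'\leqslant2$.
Apply \eqref{eq:picone} to a function $v$ that equals $1$ on $B_r$, vanishes outside $B_{r'}$, and satisfies $|\nabla v|\leqslant(r'-r)^{-1}$.
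As $v=0$ on $\Gamma_1$, the perimeter of $G$ in $B_r$ is at most $K_d^{-1}(r'-r)^{-2}V(r')$.
Moreover, $|B_r\setminus G|\geqslant\frac12|B_1|\geqslant2^{-d-1}V(r)$.
The relative isoperimetric inequality therefore shows that $V_j=V(1+2^{-j})$ satisfies
\[
V_{j+1}\leqslant\left(CK_d^{-1}4^jV_j\right)^{d/(d-1)},\qquad j\geqslant0,
\]
with $C$ depending only on $d$.
Choose $K_d$ so large that $(C|B_2|/K_d)^{d/(d-1)}\leqslant4^{-d}|B_2|$.
By induction, $V_j\leqslant4^{-dj}|B_2|$, and hence $V(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Set $C_d=2K_d+d$ and $R=C_d/\alpha>2\ell$.
The set $A=\{\rho\geqslant2\ell\}$ is connected.
Indeed, it is the image of the connected set $\R^d\setminus\overline\omega_1$ under the continuous map that fixes $A$ and sends any other point $x$ to $x+(2\ell-\rho(x))\nabla\rho(x)$.

By Lemma \ref{lem:clear}, the continuous function $y\mapsto|G\cap B(y,\ell)|/|B(y,\ell)|$ takes no value in $(0,\frac12]$ on $A$.
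It vanishes for large $|y|$, so it vanishes on all of $A$.
Consequently $G\subset\{\rho<2\ell\}$, where \eqref{eq:rho} gives $\Delta\rho\geqslant-\alpha(d-1)/d$.
Proposition \ref{prop:criterion} concludes the proof.
\end{proof}

\begin{remark}\label{rem:sign}
Positivity cannot be dropped, as a well-known example shows (cf. \cite{HK06,PP09}).
Let $D$ be the unit disk, $\alpha=1$, and $f=\cos\theta$.
For the concentric disk of radius $s$, the potential is a multiple of $(r+b/r)\cos\theta$, where $b=s^2(1-s)/(1+s)$.
The map $s\mapsto b$ is not injective on $(0,1)$.
\end{remark}

\section{Invisible deformations}\label{sec:flex}

\subsection{The Robin condition as an equation for the boundary}

Let $\omega$ be smooth, and extend $u$ smoothly across $\Gamma$.
The normal to $\Gamma_h$ is parallel to $n-q$, where $q=(I+h\nt n)^{-1}\nt h$.
Hence the same function $u$ satisfies the Robin condition on $\Gamma_h$ if and only if
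\[
\alpha u(x+hn)\,|n-q|-\nabla u(x+hn)\cdot(n-q)=0\qquad\text{on }\Gamma.
\]
Expanding about $h=0$, we obtain the Hamilton--Jacobi equation
\begin{equation}\label{eq:HJ}
\nt u\cdot\nt h+\mu h+Q(x,h,\nt h)=0.
\end{equation}
Here $Q$ is smooth and vanishes to second order at $(h,\nt h)=0$, and
\begin{equation}\label{eq:mu}
\mu:=\alpha^2u-\nabla^2u(n,n)=\Delta_\tau u+\alpha(\alpha+H)u.
\end{equation}
The last equality follows from $0=\Delta u=\nabla^2u(n,n)+H\partial_nu+\Delta_\tau u$.

If $h\geqslant0$ is a small $C^2$ solution of \eqref{eq:HJ}, then $D\setminus\overline\omega_h\subset\Omega$, and the restriction of $u$ solves \eqref{eq:state} for $\omega_h$.
Thus $\omega_h$ and $\omega$ have the same Cauchy pair.

Let $B$ be the open unit ball of $\R^{d-2}$, and let $\mathcal P$ be the cone of smooth non-negative functions supported in $\frac12\overline B$.
If $d=2$, then $B$ is a point and $\mathcal P=[0,\infty)$.
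If $d\geqslant3$, then $\mathcal P$ is infinite-dimensional.

\begin{definition}
Let $2\leqslant k\leqslant\infty$.
A smooth $\omega\in\Wad$ is \emph{$C^k$-flexible} if there is an injective map $\gamma\mapsto h_\gamma\in C^k(\Gamma)$, defined for all $\gamma\in\mathcal P$ of small $C^2$ norm and continuous from $C^\infty$ to $C^k$, such that $h_0=0$ and every $\omega_{h_\gamma}$ has the same Cauchy pair as $\omega$.
\end{definition}

\begin{theorem}\label{thm:flex}
Let the body $D$, the constant $\alpha>0$, and the input $f$ be given.
\begin{itemize}
\item[(i)] There is a $C^\infty$-flexible inclusion diffeomorphic to a ball.
\item[(ii)] Let $\omega_0\in\Wad$ be smooth, and suppose that $u_0|_{\Gamma_0}$ has a critical point at which $u_0>0$ and $\mu_0>0$. Then every $C^{1,1/2}$-neighborhood of $\omega_0$ contains a $C^\infty$-flexible inclusion. This applies whenever $f$ is positive and $\omega_0$ is convex.
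\item[(iii)] The inclusions in (i) and (ii) can be chosen so that, for each finite $k\geqslant2$, all smooth inclusions in some $C^3$-neighborhood of them are $C^k$-flexible.
\end{itemize}
\end{theorem}

Along an orbit of the vector field $\nt u$, the linear part of \eqref{eq:HJ} reads $\dot h+\mu h=0$.
Its solutions decay in both time directions if the orbit runs from a region where $\mu<0$ to one where $\mu>0$.
This suggests the following notion.

\begin{definition}
A \emph{flat connection} of $\omega$ is an orbit of $\nt u$ from a strict local minimum $p_-$ to a strict local maximum $p_+$ of $u|_\Gamma$, where $p_\pm$ are isolated critical points,
\[
\nt^2u(p_\pm)=0,\qquad\text{and}\qquad\mu(p_-)<0<\mu(p_+).
\]
\end{definition}

If $u(p_-)>0$, then \eqref{eq:mu} forces $H(p_-)<-\alpha$, so the connection starts in a concavity.

\begin{proposition}\label{prop:flex}
If a smooth $\omega\in\Wad$ has a flat connection, then it is $C^\infty$-flexible.
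For each finite $k\geqslant2$, all smooth inclusions in some $C^3$-neighborhood of $\omega$ are $C^k$-flexible.
\end{proposition}

The mechanism is the one behind the non-uniqueness of center manifolds.
We prove the proposition first, and then show how to create a flat connection for a given input.

\subsection{Deformations along a flat connection}\label{subsec:tube}

\begin{proof}[Proof of Proposition \ref{prop:flex}]
\emph{Step 1: a tube of orbits.}
Fix $0<m<\min|\mu(p_\pm)|$, and let $\delta>0$.
Choose small closed balls $N_\pm\subset\Gamma$ about $p_\pm$ that contain no other critical point and on which $\pm\mu>m$ and $|\nt^2u|<\delta$.
Choose levels $l_\pm$ with $\pm u(p_\pm)>\pm l_\pm>\max_{\partial N_\pm}(\pm u)$, and put
\[
U_\pm=\{x\in N_\pm\mid\pm u(x)>\pm l_\pm\}.
\]
Since $u$ increases along the flow $\Phi_t$ of $\nt u$, the set $U_+$ is forward invariant and $U_-$ is backward invariant.

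Let $\sigma$ embed $\overline B$ as a small piece of a level set of $u|_\Gamma$ around a point of the connecting orbit.
We take the piece so small that it contains no critical point and $\Phi_{\pm T}(\sigma(\overline B))\subset U_\pm$ for some $T$.
Then $\Psi(t,y)=\Phi_t(\sigma(y))$ is a diffeomorphism from $\R\times B$ onto an open set $\mathcal T\subset\Gamma$.
It is injective because a non-constant orbit meets a level set at most once.
For all large $|t|$, uniformly in $y$,
\begin{equation}\label{eq:tube}
\operatorname{sgn}(t)\,\mu(\Psi(t,y))\geqslant m,\qquad|\nt^2u(\Psi(t,y))|\leqslant\delta.
\end{equation}

To obtain \eqref{eq:tube} we used only strict inequalities on $N_\pm$ and a finite piece of orbit joining $U_-$ to $U_+$.
By (F2) in $C^{2,1/2}$, these persist under $C^3$-small changes of $\Gamma$.
So, for a given $\delta$, all sufficiently close smooth inclusions have a tube satisfying \eqref{eq:tube}.
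For $\omega$ itself, $\Psi(t,\cdot)\to p_\pm$ uniformly as $t\to\pm\infty$, and therefore one tube satisfies \eqref{eq:tube} for every $\delta>0$.

\emph{Step 2: growth of the coordinates.}
Call a function on $\R\times\overline B$ \emph{tempered} if its derivatives of each order $j\geqslant0$ are $O(e^{c_j\delta|t|})$.
Here $c_j$ depends only on $j$ and $d$, and may increase from line to line.

Every first derivative $J$ of $\Psi$ solves the variational equation $\nabla_tJ=\nt^2u\,J$, where $\nabla_t$ is the covariant derivative.
Hence
\[
C^{-1}e^{-\delta|t|}|\xi|\leqslant|d\Psi\,\xi|\leqslant Ce^{\delta|t|}|\xi|.
\]
Each higher covariant derivative solves the same equation with a source that is a polynomial, with bounded coefficients, in derivatives of lower order.
By Gronwall's inequality and induction, $\Psi$, the pulled-back metric, and its inverse are tempered.
Put
\[
a(t,y)=\exp\Big(-\int_0^t\mu(\Psi(t',y))\,dt'\Big).
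\]
Then $a\leqslant Ce^{-m|t|}$ by \eqref{eq:tube}, and $\nabla a/a$ is tempered.

\emph{Step 3: reduction to a Cauchy problem on a compact interval.}
We seek $h$ on $\mathcal T$ in the form $h\circ\Psi=aw$.
The linear part of \eqref{eq:HJ} becomes $a\,\partial_tw$.
Also, $(h,\nt h)=aL(w,\nabla w)$, where $L=L(t,y)$ is a linear map with tempered coefficients.
Thus \eqref{eq:HJ} reads
\[
\partial_tw=-a^{-1}Q\big(\Psi,aL(w,\nabla w)\big).
\]
Because $Q$ vanishes to second order, the right side contains a net factor $a$.
For small $(w,\nabla w)$, its derivatives of order at most $j$ in all variables are $O(e^{-(m-c_j\delta)|t|})$.

Given a finite $k$, choose $\delta$ with $c_{k+2}\delta<m$, and substitute $t=\tan s$.
The substitution introduces only powers of $t$.
So the new right side, extended by zero for $|s|\geqslant\pi/2$, is of class $C^{k+2}$.
Solving for $\partial_sw$ by the implicit function theorem, we reach an equation
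\begin{equation}\label{eq:cauchy}
\partial_sw=\mathcal N(s,y,w,\nabla_yw),\qquad|s|\leqslant2,
\end{equation}
where $\mathcal N(s,y,w,p)$ is $C^{k+2}$ and vanishes to second order at $(w,p)=0$.

We impose $w(0,\cdot)=\gamma\in\mathcal P$.
The characteristic system is
\[
\dot y=-\mathcal N_p,\qquad\dot w=\mathcal N-p\cdot\mathcal N_p,\qquad\dot p=\mathcal N_y+\mathcal N_wp,
\]
and all points with $(w,p)=0$ are stationary.
If $\|\gamma\|_{C^2}$ is small, the characteristics issuing from $(y_0,\gamma(y_0),\nabla\gamma(y_0))$ therefore exist for $|s|\leqslant2$.
Each map $y_0\mapsto y(s)$ is $C^1$-close to the identity and equals it for $|y_0|\geqslant\frac12$, so it is a diffeomorphism of $B$.
This yields a solution $w\in C^k$ of \eqref{eq:cauchy} that depends continuously on $\gamma$ and vanishes for $|y|\geqslant\frac12$.

Along this solution, \eqref{eq:cauchy} can be written as $\partial_sw=b\cdot\nabla_yw+cw$, with $C^1$ coefficients vanishing for $|y|\geqslant\frac12$.
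Integrating along the field $\partial_s-b\cdot\nabla_y$, we see that $\gamma\geqslant0$ implies $w\geqslant0$.

\emph{Step 4: extension by zero.}
Let $h_\gamma=(aw)\circ\Psi^{-1}$ on $\mathcal T$, and $h_\gamma=0$ elsewhere.
A partition of unity $\{\chi(t-i)\}_{i\in\mathbb Z}$ splits $h_\gamma$ into functions $h^{(i)}$ with compact support in $\mathcal T$.
By Step 2,
\[
\|h^{(i)}\|_{C^k(\Gamma)}\leqslant C\|w\|_{C^k}\,e^{-(m-c_k\delta)|i|}.
\]
So the series converges in $C^k(\Gamma)$, and $h_\gamma$ and $\nt h_\gamma$ vanish outside $\mathcal T$.
Hence $h_\gamma\geqslant0$ solves \eqref{eq:HJ} on all of $\Gamma$.
The map $\gamma\mapsto h_\gamma$ is continuous, and it is injective since $h_\gamma\circ\sigma=\gamma$.

For $\omega$ itself, $\delta$ is arbitrary and the tube is fixed.
Then $\mathcal N$ is smooth, and the same solutions $w$ and $h_\gamma$ are of class $C^\infty$.
\end{proof}

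\subsection{Creating a flat connection}

We add a small bump to $\Gamma_0$.
Its profile will prescribe the trace of the potential, while a quadratic effect will lower $\mu$.

Let $y_\pm=\pm e_1\in\R^{d-1}$.
Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$, and set
\[
\phi_*(y)=\chi(y_1)\big(1+|y-y_-|^4\big)+\big(1-\chi(y_1)\big)\big(34-|y-y_+|^4\big).
\]
On the segment $[y_-,y_+]$ we have $0<1+|y-y_-|^4<34-|y-y_+|^4$.
So $\phi_*$ is positive there, $\partial_1\phi_*>0$ between the endpoints, and the other first derivatives vanish.

A \emph{profile} is a non-negative $\phi\in C_c^\infty(\R^{d-1})$ that equals a positive multiple of $\phi_*$ near the segment.
We denote by $\mathcal Jv$ the finite list of all derivatives of $v$ of orders one, two, and three at $y_\pm$.
Note that $\mathcal J\phi=0$ for every profile.

\begin{lemma}\label{lem:persist}
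Let $\phi$ be a profile, and let $\mathsf g$ be a smooth metric for which $e_1$ is orthogonal to the other coordinate directions along $[y_-,y_+]$.
Let $v_j$ and $\mathsf g_j$ be smooth functions and metrics with $\mathcal Jv_j=0$.
Suppose that, near the segment, $v_j\to\phi+\mathrm{const}$ in $C^4$ and $\mathsf g_j\to\mathsf g$ in $C^1$.
Then, for large $j$, the points $y_-$ and $y_+$ are isolated critical points of $v_j$, a strict local minimum and maximum, and they are joined by an orbit of the $\mathsf g_j$-gradient of $v_j$.
\end{lemma}

\begin{proof}
Taylor's formula gives $|\nabla(v_j-\phi)(y)|\leqslant o(1)|y-y_\pm|^3$ in fixed balls about $y_\pm$.
Hence $\mp(y-y_\pm)\cdot\nabla v_j$ is comparable to $|y-y_\pm|^4$ there, uniformly for large $j$.
This proves the assertions on $y_\pm$.
It also shows that orbits starting in fixed smaller balls converge to $y_\pm$ as $t\to\pm\infty$.
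The open segment is an orbit of the $\mathsf g$-gradient of $\phi$, and a compact piece of it joins the smaller balls.
Such a piece persists by continuous dependence.
\end{proof}

Now let $\omega_0$ be as in Theorem \ref{thm:flex}(ii).
Choose coordinates with the critical point at the origin and with $\Omega_0=\{x_d>\eta(x')\}$ near it, where $\eta(0)=0$ and $\nabla\eta(0)=0$.
Then $\nabla u_0(0)=\lambda e_d$, where $\lambda=\alpha u_0(0)>0$.
For $\phi\in C_c^\infty(\R^{d-1})$ and a critical point $y$ of $\phi$, define
\[
I_\phi(y)=\frac{\lambda}{|\mathbb S^{d-1}|}\int_{\R^{d-1}}\frac{|\nabla\phi(y')|^2}{|y-y'|^d}\,dy'<\infty.
\]

\begin{lemma}\label{lem:bump}
Let $\phi_\eps\geqslant0$ be supported in a fixed compact set, with $\phi_\eps\to\phi$ in $C^\infty$ along a sequence $\eps\to0$.
Let $\omega_\eps\supset\omega_0$ be obtained by replacing $\eta(x')$ with $\eta(x')+\eps^{3/2}\phi_\eps(x'/\eps)$, and parametrize $\Gamma_\eps$ near the origin by
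\[
X_\eps(y)=\big(\eps y,\ \eta(\eps y)+\eps^{3/2}\phi_\eps(y)\big).
\]
Then
\begin{equation}\label{eq:trace}
v_\eps:=\frac{u_\eps\circ X_\eps-u_\eps(X_\eps(0))}{\lambda\eps^{3/2}}\longrightarrow\phi-\phi(0)\qquad\text{in }C^\infty_{\mathrm{loc}},
\end{equation}
and, at every critical point $y$ of $\phi$,
\begin{equation}\label{eq:mulimit}
\mu_\eps(X_\eps(y))\longrightarrow\mu_0(0)-I_\phi(y).
\end{equation}
\end{lemma}

\begin{proof}
The function $r=u_\eps-u_0$ is harmonic in $\Omega_\eps\subset\Omega_0$ and vanishes on $\Sigma$.
On $\Gamma_\eps$ it satisfies $\partial_nr-\alpha r=b$, where $b=\alpha u_0-\partial_nu_0$ vanishes off the bump.
We have $b\circ X_\eps=\mathcal B(\eps y,\eps^{3/2}\phi_\eps,\eps^{1/2}\nabla\phi_\eps)$, with
\[
\mathcal B(x',z,q)=\alpha u_0(x',\eta+z)-\nabla u_0(x',\eta+z)\cdot\frac{(-\nabla\eta-q,1)}{\sqrt{1+|\nabla\eta+q|^2}}.
\]
Here $\mathcal B(x',0,0)=0$ and $\mathcal B(0,0,q)=\frac\lambda2|q|^2+O(|q|^4)$.
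Taylor's formula gives, with all derivatives in $y$,
\begin{equation}\label{eq:b}
b\circ X_\eps=\tfrac12\eps\lambda|\nabla\phi_\eps|^2+O(\eps^{3/2}).
\end{equation}
In particular $\|b\|_{C^{0,1/4}}=O(\eps^{3/4})$.
Since $\omega_\eps\to\omega_0$ in $C^{1,1/4}$, (F2) yields
\begin{equation}\label{eq:r}
\|r\|_{C^{1,1/4}(\overline\Omega_\eps)}\leqslant C\eps^{3/4}.
\end{equation}

Put $x_\eps=X_\eps(0)$ and
\[
Z_\eps(Y)=\eps^{-2}\big(r(x_\eps+\eps Y)-r(x_\eps)-\eps\nabla r(x_\eps)\cdot Y\big).
\]
This function is harmonic on a domain that converges to $\{Y_d>0\}$, smoothly on compact sets.
It vanishes at $0$, and $|\nabla Z_\eps(Y)|\leqslant C|Y|^{1/4}$ by \eqref{eq:r}.
Subtracting from the boundary condition for $r$ its value at $x_\eps$, we find
\[
\partial_nZ_\eps-\eps\alpha Z_\eps=\frac{b-b(x_\eps)}{\eps}-\frac{n-n(x_\eps)}{\eps}\cdot\nabla r(x_\eps)+\alpha\nabla r(x_\eps)\cdot Y.
\]
As $n-n(x_\eps)=O(\eps^{1/2})$ in $C^\infty_{\mathrm{loc}}$, the last two terms are $O(\eps^{1/4})$ in $C^\infty_{\mathrm{loc}}$.

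By \eqref{eq:b} and local boundary Schauder estimates, $Z_\eps$ is bounded in $C^\infty_{\mathrm{loc}}$ up to the boundary.
Let $Z$ be a subsequential limit.
Then $\partial_dZ$ is harmonic in the half-space, is $O(|Y|^{1/4})$, and has boundary values $\frac\lambda2(|\nabla\phi|^2-|\nabla\phi(0)|^2)$.
By odd reflection and Liouville's theorem,
\[
\partial_dZ(y,t)=\frac{\lambda}{|\mathbb S^{d-1}|}\int_{\R^{d-1}}\frac{t\,|\nabla\phi(y')|^2}{(|y-y'|^2+t^2)^{d/2}}\,dy'-\frac\lambda2|\nabla\phi(0)|^2.
\]
If $\nabla\phi(y)=0$, monotone convergence gives $\partial_d^2Z(y,0)=I_\phi(y)$, whatever the subsequence.
Since $\nabla^2u_\eps=\nabla^2u_0+\nabla^2Z_\eps$ at corresponding points, the first formula in \eqref{eq:mu} proves \eqref{eq:mulimit}.

Finally, in $C^\infty_{\mathrm{loc}}$,
\[
u_0\circ X_\eps=u_0(0)+\lambda\eps^{3/2}\phi_\eps+O(\eps^2),\qquad r\circ X_\eps=r(x_\eps)+O(\eps^{7/4}).
\]
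This proves \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flex}]
We construct inclusions with a flat connection.
Their flexibility and statement (iii) then follow from Proposition \ref{prop:flex}.
We begin with (ii).

\emph{Step 1: choice of the profile.}
We claim that there are profiles $\phi$, with arbitrarily small H\"older seminorm $[\nabla\phi]_{1/2}$, such that
\begin{equation}\label{eq:order}
I_\phi(y_+)<\mu_0(0)<I_\phi(y_-).
\end{equation}
Take any profile $\phi_0$ and a smooth function $0\leqslant\zeta\not\equiv0$ supported in $B(-e_1,\frac14)$.
Put $\zeta_j(y)=8^j\zeta(4^{-j}y)$.
For $j\geqslant j_0$, with $j_0$ large, the supports of the $\zeta_j$ are disjoint from each other and from that of $\phi_0$.
They lie in $\{y_1<0\}$, so $I_{\zeta_j}(y_-)>I_{\zeta_j}(y_+)$.
By scaling,
\[
I_{\zeta_j}(y_\pm)=I_\zeta(4^{-j}y_\pm)\longrightarrow I_\zeta(0)>0,\qquad[\nabla\zeta_j]_{1/2}=[\nabla\zeta]_{1/2}.
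\]

The quantity $I$ is quadratic, and it is additive over disjoint supports.
We can thus fix $M>0$ so that $\phi_1=\phi_0+M\zeta_{j_0}$ satisfies $I_{\phi_1}(y_-)>I_{\phi_1}(y_+)$.
Let
\[
\phi=A_N\Big(\phi_1+\sum_{j_0<j\leqslant N}\zeta_j\Big),
\]
with $A_N>0$ determined by $I_\phi(y_-)+I_\phi(y_+)=2\mu_0(0)$.
Then \eqref{eq:order} holds, and $A_N\to0$ as $N\to\infty$.
The supports being disjoint, $[\nabla\phi]_{1/2}\leqslant CA_N$ with $C$ independent of $N$.
This proves the claim, and we now fix such a $\phi$.

\emph{Step 2: making the critical points flat.}
Using cut-off monomials, choose a linear map $\theta\mapsto\psi_\theta\in C_c^\infty(\{\phi>0\})$ with $\mathcal J\psi_\theta=\theta$.
For $\theta$ in a small closed ball about zero, $\phi+\psi_\theta\geqslant0$.
Let $v_{\eps,\theta}$ be the function \eqref{eq:trace} for the bump $\phi+\psi_\theta$.

The map $\theta\mapsto\mathcal Jv_{\eps,\theta}$ is continuous by (F2).
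By Lemma \ref{lem:bump} and compactness, it converges uniformly to the identity as $\eps\to0$.
Brouwer's theorem, applied to $\theta\mapsto\theta-\mathcal Jv_{\eps,\theta}$, provides $\theta_\eps\to0$ with $\mathcal Jv_{\eps,\theta_\eps}=0$.

Take $\phi_\eps=\phi+\psi_{\theta_\eps}$.
The metric induced by $X_\eps$, divided by $\eps^2$, tends to the Euclidean one.
By Lemma \ref{lem:persist}, \eqref{eq:mulimit}, and \eqref{eq:order}, the points $X_\eps(y_\pm)$ are joined by a flat connection of $\omega_\eps$ for small $\eps$.
The $C^{1,1/2}$ distance from $\omega_\eps$ to $\omega_0$ is at most $C[\nabla\phi]_{1/2}+o(1)$, with $C$ depending only on $\omega_0$.
This proves the first assertion of (ii).

If $\omega_0$ is convex and $u_0>0$ on $\Gamma_0$, then \eqref{eq:mu} gives $\mu_0>0$ at a minimum point of $u_0|_{\Gamma_0}$.
In view of (F1), this proves the second assertion.

\emph{Step 3: arbitrary inputs.}
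For (i), it now suffices to find a ball $\omega_0$ with $u_0>0$ on $\Gamma_0$.
Replacing $f$ by $-f$ if necessary, we may assume that its harmonic extension $U$ to $D$ is positive at some $x_*\in D$.
Let $\omega_0=B(x_*,s)$ and
\[
W(x)=s^{d-1}\int_{|x-x_*|}^{\operatorname{diam}D}t^{1-d}\,dt.
\]
This function is harmonic and non-negative in $\Omega_0$, and $\partial_\nu W+\alpha W\geqslant1$ on $\Gamma_0$.
The maximum principle gives $|u_0-U|\leqslant CW$, with $C$ independent of $s$.
Since $\sup_{\Omega_0}W\to0$ as $s\to0$, a small ball has the required property.
\end{proof}

\section{Sharp thresholds and the shape Hessian}\label{sec:sharp}

\subsection{The curvature threshold}

\begin{theorem}\label{thm:curv}
Let $\omega_0$ be a bounded smooth domain with connected boundary $\Gamma_0$.
\begin{itemize}
\item[(i)] If $H>-\alpha$ on $\Gamma_0$, there is a $C^2$-neighborhood of $\omega_0$ in which, for every body and every positive input, distinct admissible inclusions have distinct Cauchy pairs.
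\item[(ii)] If $H<-\alpha$ at some point, then for every body $D\Supset\omega_0$ there is an input, with $u_0>0$ on $\Gamma_0$, for which $\omega_0$ is $C^\infty$-flexible. For a suitable body, the input can be taken strictly positive.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\omega_1,\omega_2$ be $C^2$-close to $\omega_0$ and have the same pair.
Both boundaries are normal graphs over $\Gamma_0$, so $G=\omega_2\setminus\overline\omega_1$ lies in a thin layer around $\Gamma_1$.
The inclusion $\omega_1$ has a uniform exterior radius, and \eqref{eq:rho} gives $\Delta\rho=H_1+O(\rho)>-\alpha$ in $G$.
By Proposition \ref{prop:criterion}, $\omega_2\subset\omega_1$.
The reverse inclusion follows by symmetry.

(ii) We first show that the traces $u_0|_{\Gamma_0}$, for $f\in C^\infty(\Sigma)$, form a dense subspace of $C^\infty(\Gamma_0)$.
Suppose that a distribution $T$ annihilates them.
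Let $v$ be harmonic in $\Omega_0$, with $v=0$ on $\Sigma$ and $\partial_\nu v+\alpha v=T$ on $\Gamma_0$ \cite[Ch. 2]{LM72}.
Green's formula gives $\int_\Sigma f\partial_\nu v\,ds=-\langle T,u_0\rangle=0$ for all $f$.
By unique continuation $v=0$, and so $T=0$.

Choose $p_-$ with $H(p_-)<-\alpha$, and $p_+$ with $H(p_+)>0$; a point of contact with an enclosing sphere will do.
Join them by an embedded arc.
A tubular neighborhood provides a chart in which the arc is $[y_-,y_+]$ and the metric is as in Lemma \ref{lem:persist}.
Let $\phi$ be a profile supported in this chart, and take traces $v_j\to1+\phi$ in $C^4(\Gamma_0)$.

By density, $\mathcal J$ maps the space of traces onto its finite-dimensional target, so it has a linear right inverse there.
Since $\mathcal Jv_j\to0$, we can subtract traces tending to zero and arrange that $\mathcal Jv_j=0$.
For large $j$ we have $v_j>0$, and \eqref{eq:mu} gives $\mu(p_\pm)=\alpha(\alpha+H(p_\pm))v_j(p_\pm)$.
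Lemma \ref{lem:persist} now yields a flat connection, and Proposition \ref{prop:flex} applies.

For the last assertion, replace $D$ by $\{x\mid\operatorname{dist}(x,\omega_0)<s\}$ with $s$ small, and take the restriction of the potential as the input.
\end{proof}

\begin{remark}
Necessarily $C_d\geqslant d-1$ in Theorem \ref{thm:unique}.
Indeed, let $R<R'<(d-1)/\alpha$, and take a large ball with a shallow spherical dent of radius $R'$ and a rounded rim.
This shape and all $C^2$-close ones have exterior radius $R$, while $H=-(d-1)/R'<-\alpha$ in the dent.
\end{remark}

\subsection{Kernel of the shape Hessian}

Consider the functional $J_N=\frac12\int_\Sigma(\partial_\nu u-g)^2\,ds$ at a smooth inclusion with $J_N=0$.
By \cite[Secs. 3.2 and 3.4]{AR24}, its shape Hessian in the direction of a field $V$ is $d^2J_N[V,V]=\int_\Sigma(\partial_\nu u')^2\,ds$.
Here $u'$ is harmonic, vanishes on $\Sigma$, and satisfies on $\Gamma$
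\[
\partial_\nu u'+\alpha u'=\Upsilon(h):=\dv_\tau(h\nt u)+\alpha(\alpha+H)uh,\qquad h=V\cdot\nu.
\]

\begin{proposition}\label{prop:hessian}
If $f$ is positive and $H>-\alpha$ on $\Gamma$, then $d^2J_N[V,V]>0$ whenever $h\not\equiv0$.
If $\omega$ has a flat connection, then $d^2J_N$ vanishes on a non-zero space of smooth normal displacements, which is infinite-dimensional for $d\geqslant3$.
\end{proposition}

\begin{proof}
By unique continuation, $d^2J_N[V,V]=0$ if and only if $\Upsilon(h)=0$.
In that case $\Upsilon(|h|)=0$ almost everywhere, and integration gives $\int_\Gamma(\alpha+H)u|h|\,ds=0$.
This proves the first statement.
Next, $\Upsilon(h)=\nt u\cdot\nt h+\mu h$ by \eqref{eq:mu}.
In the notation of subsection \ref{subsec:tube}, this vanishes for $h=(a\gamma)\circ\Psi^{-1}$ with any $\gamma\in C_c^\infty(B)$.
The extension of $h$ by zero is smooth, by Step 4 there.
\end{proof}

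The first statement extends the planar result of \cite{CFS11}.
The second shows that the strict positivity noted in \cite[Sec. 3.4]{AR24} requires an additional hypothesis.

\subsection{The regularity threshold}

The bumps of Section \ref{sec:flex} have width $\eps$ and height of order $\eps^{3/2}$.
We now show that the resulting H\"older exponent cannot be improved.

\begin{theorem}\label{thm:reg}
Let $f$ be a positive input and $0<\beta<1$.
Let $\omega_0\in\Wad$ be smooth, with $\mu_0>0$ at every critical point of $u_0|_{\Gamma_0}$.
Then the Cauchy pair distinguishes all inclusions in some $C^{1,\beta}$-neighborhood of $\omega_0$ if and only if $\beta>1/2$.
\end{theorem}

By \eqref{eq:mu}, the hypothesis holds for concentric balls with $f=1$.
Note that the curvature is unbounded on every $C^{1,\beta}$-neighborhood, so Theorem \ref{thm:curv}(i) does not apply.

\begin{proof}
For $\beta\leqslant1/2$, uniqueness fails by Theorem \ref{thm:flex}(ii).
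Let $\beta>1/2$, and suppose that there is a sequence of pairs $\omega_1\neq\omega_2$ with the same data, both tending to $\omega_0$ in $C^{1,\beta}$.
We may assume that $G=\omega_2\setminus\overline\omega_1$ is non-empty.

Write $u=u_1$.
Let $z$ be harmonic in $\Omega_1$, with $z=0$ on $\Gamma_1$ and $z=1$ on $\Sigma$, and put
\[
P=\nabla u\cdot\nabla z-\alpha u|\nabla z|.
\]
The Robin condition says that $P=0$ on $\Gamma_1$.
Define $z_0$ and $P_0$ in the same way for $\omega_0$.
By Hopf's lemma, $P_0/z_0$ is smooth near $\Gamma_0$, up to the boundary.
At a critical point of $u_0|_{\Gamma_0}$ we have $\nabla u_0=\alpha u_0n$, and hence
\[
P_0/z_0=\partial_nP_0/\partial_nz_0=\nabla^2u_0(n,n)-\alpha^2u_0=-\mu_0<0.
\]
We can therefore fix a small $\delta>0$, and then a large $K$, such that $\psi=P_0/z_0+\delta$ satisfies
\begin{equation}\label{eq:K}
\psi/u_0-K|\nt\log u_0|^2<0\qquad\text{on }\Gamma_0.
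\end{equation}
Extend $\psi$ smoothly across $\Gamma_0$.

We claim that, eventually, $P\leqslant z\psi$ in a layer of fixed thickness.
By (F2), there is $t_0>0$ such that, uniformly in $\{0<z<t_0\}$, the functions $u$ and $|\nabla z|$ are bounded below and $z$ is comparable to the distance to $\Gamma_1$.
The uniform $C^{1,\beta}$ bounds and interior estimates give $|\nabla^2u|+|\nabla^2z|\leqslant Cz^{\beta-1}$ there.
Now
\[
\Delta P=2\nabla^2u:\nabla^2z-2\alpha\nabla u\cdot\nabla|\nabla z|-\alpha u\,\Delta|\nabla z|,\qquad0\leqslant\Delta|\nabla z|\leqslant\frac{|\nabla^2z|^2}{|\nabla z|}.
\]
It follows that $|\Delta(P-z\psi)|\leqslant Cz^{2\beta-2}$.
On the other hand,
\[
\Delta z^{2\beta}=2\beta(2\beta-1)z^{2\beta-2}|\nabla z|^2.
\]
Because $\beta>1/2$, the function $W=P-z\psi+C_1z^{2\beta}$ is subharmonic in the layer for a fixed large $C_1$.

Fix $0<t<t_0$ with $C_1t^{2\beta}<\delta t$.
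On $\{z=t\}$, the function $W$ tends uniformly to $C_1t^{2\beta}-\delta t<0$ along the sequence, while $W=0$ on $\Gamma_1$.
The maximum principle proves the claim in $\{z\leqslant t\}$.

Consider now the positive maximum of $zu^{-K}$ over $\overline G$.
The gradient of this function is a positive multiple of $\xi=\nabla z-Kz\nabla\log u$.
Since $\sup_Gz\to0$, eventually $\xi\neq0$ on $\overline G$.
So the maximum is attained at a point of $S$, where $\xi=|\xi|n_2$.
With $e=\nabla z/|\nabla z|$, Lemma \ref{lem:gap} gives at this point
\begin{align*}
0=\nabla\log u\cdot\xi-\alpha|\xi|&\leqslant(\nabla\log u-\alpha e)\cdot\xi\\
&=P/u-Kz\,(\nabla\log u-\alpha e)\cdot\nabla\log u\\
&\leqslant z\big[\psi/u-K(\nabla\log u-\alpha e)\cdot\nabla\log u\big].
\end{align*}
Along a subsequence, the bracket converges to the left side of \eqref{eq:K} at a point of $\Gamma_0$.
This is a contradiction.
\end{proof}

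\subsection{An analytic example in two dimensions}

Lastly, the inclusion $\omega_2\subset\omega_1$ in Theorem \ref{thm:unique} can be strict, and analyticity does not restore uniqueness.
We use a conformal map, a tool applied to this inverse problem in \cite{HK06}.

\begin{proposition}\label{prop:analytic}
Let $d=2$ and $\alpha>0$.
There are a body, a strictly positive input, and simply connected inclusions $\omega_2\Subset\omega_1$ with real-analytic boundaries and the same Cauchy pair, such that $\omega_1$ is strictly convex.
\end{proposition}

\begin{proof}
Write $\zeta=e^{t+i\theta}$.
For a small fixed $b>0$ and a large integer $m$, put
\[
U=1+t+\frac bme^{-mt}\cos m\theta,\qquad L=\log\frac{\partial_tU}{\alpha U}-t\qquad(t\geqslant0).
\]
The function $U$ is positive and harmonic.
Let $\overline L(t)$ be the mean of $L$ in $\theta$.
As $m\to\infty$, the quantity $\overline L(t)+\log\alpha$ tends to $-t-\log(1+t)$ for $t>0$.
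For $t=0$ it tends to the mean of $\log(1-b\cos\theta)$, which is negative.
By the intermediate value theorem, there are $T_m\to T>0$ with $\overline L(T_m)=\overline L(0)$.

Expand $L-\overline L(0)$ as $\sum_{j\geqslant1}a_j\cos jm\theta$ at $t=0$ and as $\sum_{j\geqslant1}b_j\cos jm\theta$ at $t=T_m$.
With $q=e^{-mT_m}$, the power series of the logarithm gives $\sum|a_j|\leqslant Cb$ and $\sum j|b_j|\leqslant Cq$, and the coefficients decay geometrically.
The function
\[
F(\zeta)=\sum_{j\geqslant1}\frac{(a_j-q^jb_j)\zeta^{-jm}+(b_j-q^ja_j)q^j\zeta^{jm}}{1-q^{2j}}
\]
is holomorphic near $A=\{1\leqslant|\zeta|\leqslant e^{T_m}\}$, and $\operatorname{Re}F=L-\overline L(0)$ on $\partial A$.
For large $m$ we have $|F|\leqslant Cb$ on $A$, and $|\zeta F'|\leqslant Cmq<1$ on the outer circle.

Being a Laurent series in $\zeta^m$, the function $e^F$ has a single-valued primitive.
For small $b$, we have $|e^F-1|<1/2$ on a slightly larger annulus.
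Any two points of an annulus are joined in it by a path at most $\pi/2$ times as long as their distance.
So the primitive differs from the identity by a contraction, and it is injective.
Let $\Phi$ be this primitive multiplied by $e^{\overline L(0)}$.

Let $\omega_2$, $\omega_1$, and $D$ be bounded by the images of the inner circle, the outer circle, and a slightly larger circle.
On the first two curves, $u=U\circ\Phi^{-1}$ satisfies $\partial_nu=\partial_tU/|\zeta\Phi'|=\alpha u$.
Thus both inclusions have the same Cauchy pair for $f=u|_\Sigma>0$.
Finally, $\omega_1$ is strictly convex because $1+\operatorname{Re}(\zeta F')>0$ on the outer circle.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With a known constant Robin coefficient, one positive measurement identifies an inclusion among those whose concavities are wide compared with $1/\alpha$.
Once $H<-\alpha$ at a single point of a smooth connected boundary, there is a body and a positive input for which a continuum of smooth shapes fits the data exactly.
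Every prescribed input has such invisible deformations for some inclusion.
In these cases no numerical method can recover the shape from the data alone, which supports the use of multiple measurements advocated in \cite{AR24}.

Some questions remain open.
We do not know the best constant $C_d$, and we have not proved a stability estimate for Theorem \ref{thm:unique}.
The kite tested in \cite{AR24} has curvature about $-2.1$ at the center of its concavity, while $\alpha=1$, so Theorem \ref{thm:curv}(ii) applies to it.
Whether it is flexible for the particular inputs used there is not decided here.

\begin{thebibliography}{ECAR26}

\bibitem[AR24]{AR24}
L.~Afraites and J.~F.~T. Rabago.
Boundary shape reconstruction with Robin condition: existence result, stability analysis, and inversion via multiple measurements.
arXiv:2404.05202, 2024.

\bibitem[Bac09]{Bac09}
V.~Bacchelli.
Uniqueness for the determination of unknown boundary and impedance with the homogeneous Robin condition.
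{\em Inverse Problems}, 25:015004, 2009.

\bibitem[CFS11]{CFS11}
E.~Cabib, D.~Fasino, and E.~Sincich.
Linearization of a free boundary problem in corrosion detection.
{\em J. Math. Anal. Appl.}, 378:700--709, 2011.

\bibitem[CK07]{CK07}
F.~Cakoni and R.~Kress.
Integral equations for inverse problems in corrosion detection from partial Cauchy data.
{\em Inverse Probl. Imaging}, 1:229--245, 2007.

\bibitem[CPS13]{CPS13}
H.~Cao, S.~V. Pereverzev, and E.~Sincich.
Discretized Tikhonov regularization for Robin boundaries localization.
arXiv:1305.1106, 2013.

\bibitem[DLT26]{DLT26}
H.~Diao, H.~Liu, and L.~Tao.
Geometric rigidity and flexibility in inverse obstacle scattering from a single far-field pattern.
arXiv:2612.39303, 2026.

\bibitem[ECAR26]{ECAR26}
M.~Essahraoui, E.~M. Cherrat, L.~Afraites, and J.~F.~T. Rabago.
Cavity shape reconstruction with a homogeneous Robin condition via a constrained coupled complex boundary method with ADMM.
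arXiv:2605.12202, 2026.

\bibitem[EG15]{EG15}
L.~C. Evans and R.~F. Gariepy.
{\em Measure Theory and Fine Properties of Functions}.
CRC Press, revised edition, 2015.

\bibitem[Gri85]{Gri85}
P.~Grisvard.
{\em Elliptic Problems in Nonsmooth Domains}.
Pitman, 1985.

\bibitem[GS07]{GS07}
T.~Giorgi and R.~Smits.
Eigenvalue estimates and critical temperature in zero fields for enhanced surface superconductivity.
{\em Z. Angew. Math. Phys.}, 58:224--245, 2007.

\bibitem[GT01]{GT01}
D.~Gilbarg and N.~S. Trudinger.
{\em Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem[HK06]{HK06}
H.~Haddar and R.~Kress.
Conformal mapping and an inverse impedance boundary value problem.
{\em J. Inverse Ill-Posed Probl.}, 14:785--804, 2006.

\bibitem[IM04]{IM04}
G.~Inglese and F.~Mariani.
Corrosion detection in conducting boundaries.
{\em Inverse Problems}, 20:1207--1215, 2004.

\bibitem[Ing97]{Ing97}
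G.~Inglese.
An inverse problem in corrosion detection.
{\em Inverse Problems}, 13:977--994, 1997.

\bibitem[Lie13]{Lie13}
G.~M. Lieberman.
{\em Oblique Derivative Problems for Elliptic Equations}.
World Scientific, 2013.

\bibitem[LM72]{LM72}
J.-L. Lions and E.~Magenes.
{\em Non-Homogeneous Boundary Value Problems and Applications}, volume~I.
Springer, 1972.

\bibitem[PP09]{PP09}
C.~D. Pagani and D.~Pierotti.
Identifiability problems of defects with the Robin condition.
{\em Inverse Problems}, 25:055007, 2009.

\bibitem[Sin10]{Sin10}
E.~Sincich.
Stability for the determination of unknown boundary and impedance with a Robin boundary condition.
{\em SIAM J. Math. Anal.}, 42:2922--2943, 2010.

\end{thebibliography}
\end{document}
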